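\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\AF}{\mathcal{A}_{\mathcal{F}}}
\newcommand{\AFbar}{\overline{\mathcal{A}_{\mathcal{F}}}}
\newcommand{\Hode}{\mathcal{H}_{\mathrm{ode}}}
\newcommand{\chbar}{\overline{\mathrm{CH}}}
\newcommand{\lip}{\mathrm{Lip}}

\title{Deep Learning via Dynamical Systems:\\
A Short Proof of Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

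\begin{document}
\maketitle

\begin{abstract}
Li, Lin and Shen proved that continuous-time residual networks in dimension
$n\ge2$ are universal approximators in $L^p$ whenever the control family is
restricted affine invariant and its closed convex hull contains a well function.
We give a short, self-contained proof of this theorem under its original
hypotheses. The flow maps approximate two operations: adding to one coordinate a
function of another, and overwriting one coordinate by a function of another. An
explicit list of $2n-1$ such operations then approximates the target. The proof
needs no theory of one-dimensional flows, no point-by-point steering, and no
density theorem for diffeomorphisms.
\end{abstract}

\section{Introduction and Problem Formulation}

A deep network builds a complicated function by composing many simple ones. The
dynamical systems approach~\cite{E,HR} studies this mechanism by treating depth
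as time, so that a network becomes the flow of a controlled differential
equation. A basic result in this approach is the theorem of Li, Lin and
Shen~\cite{LLS}, which gives conditions for universal approximation that do not
refer to any particular architecture. The purpose of this paper is to prove that
theorem by a direct and elementary argument.

\subsection{The Dynamical Systems Viewpoint}

A residual network updates a state in $\R^n$ by $z_{s+1}=z_s+\tau f_s(z_s)$. Its
continuous-time counterpart is
\begin{equation}\label{eq:dyn}
    \dot z(t)=f_t(z(t)),\qquad f_t\in\Fcal,\qquad z(0)=x,\qquad 0\le t\le T.
\end{equation}
The \emph{control family} $\Fcal$ lists the admissible layers. As in~\cite{LLS},
its members are globally Lipschitz maps $\R^n\to\R^n$, with no common bound on
their Lipschitz constants. The output is read off by a map $g:\R^n\to\R^m$ from a
\emph{terminal family} $\Gcal$. The hypothesis space $\Hode$ consists of the
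functions $x\mapsto g(z(T))$ obtained from all choices of $g$, of $T>0$ and of the
control $t\mapsto f_t$.

Piecewise constant controls will be enough. Write $\varphi^f_t$ for the time-$t$
flow map of $\dot z=f(z)$, and define the \emph{attainable set}
\begin{equation}
    \AF=\bigl\{\varphi^{f_r}_{t_r}\circ\dots\circ\varphi^{f_1}_{t_1}
    ~\big|~ r\ge1,\ f_1,\dots,f_r\in\Fcal,\ t_1,\dots,t_r>0\bigr\}.
\end{equation}
Then $g\circ\varphi\in\Hode$ for all $g\in\Gcal$ and $\varphi\in\AF$.

\subsection{The Problem of Approximation}

Given a continuous target $F:\R^n\to\R^m$, we look for $g\circ\varphi$ close to $F$
in $L^p$ on a compact set. Every $\varphi\in\AF$ is a homeomorphism, but a limit of
such maps need not be one. For instance, the flow of $\dot z_1=0$, $\dot z_2=-z_2$
erases the second coordinate as $t\to\infty$. Our proof works with these limits
from the start. Once coordinates can be erased and rewritten, the approximant can
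simply be written down.

\section{Main Results and Implications}

We state the theorem, describe the idea of the proof, and compare it with earlier
arguments. Statement numbers from~\cite{LLS} refer to its arXiv version.

\subsection{Notation}

\begin{enumerate}
    \item The standard basis of $\R^n$ is $e_1,\dots,e_n$. We write $|x|$ for the
    Euclidean norm, $|K|$ for Lebesgue measure, and $\|f\|_{C(K)}=\sup_K|f|$.
    \item A bar over a family of continuous functions denotes its closure under
    uniform convergence on compact sets.
    \item $\chbar(\Fcal)$ is the closed convex hull of $\Fcal$, and $\Vcal$ is the
    closed linear span of $\Fcal$, both in this topology. Thus
    $\chbar(\Fcal)\subset\Vcal$.
    \item The assignment $x_i\leftarrow\xi(x)$ denotes the map $\R^n\to\R^n$ that
    replaces the $i$-th coordinate by $\xi(x)$ and keeps the others.
\end{enumerate}

\subsection{Approximation Results}

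The following two notions are those of~\cite{LLS}.

\begin{definition}[Well Function]
A Lipschitz map $h:\R^n\to\R^n$ is a \emph{well function} if for each $i$ there is
a nonempty bounded open convex set $\Omega_i$ with
$\Omega_i\subset\{h_i=0\}\subset\overline{\Omega_i}$.
\end{definition}

\begin{definition}[Restricted Affine Invariance]
A family of maps $\R^n\to\R^n$ is \emph{restricted affine invariant} if it is
preserved by $f\mapsto Df(A\,\cdot+b)$ whenever $b\in\R^n$, $D$ is diagonal with
entries in $\{-1,0,1\}$, and $A$ is diagonal with entries at most $1$.
\end{definition}

That $\Omega_i$ is nonempty is implicit in~\cite{LLS}; otherwise the constant
fields would satisfy conditions 2 and 3 below. We only use matrices $A$ with
entries in $[0,1]$, so it does not matter whether the bound on $A$ is read in
absolute value.

\begin{theorem}[{Li, Lin and Shen \cite[Theorem 2.3]{LLS}}]\label{thm:main}
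Let $n\ge2$, let $F:\R^n\to\R^m$ be continuous, and assume that
\begin{enumerate}
    \item each compact $K\subset\R^n$ satisfies $F(K)\subset g(\R^n)$ for some
    Lipschitz $g\in\Gcal$;
    \item there is a well function in $\chbar(\Fcal)$;
    \item the family $\Fcal$ is restricted affine invariant.
\end{enumerate}
Given $p\in[1,\infty)$, a compact $K\subset\R^n$ and $\varepsilon>0$, one can find
$\widehat F\in\Hode$ with $\|F-\widehat F\|_{L^p(K)}\le\varepsilon$.
\end{theorem}

The proof occupies Sections~\ref{sec:prelim} and~\ref{sec:proof}. Beyond calculus,
it uses only the well-posedness of Lipschitz ODEs, Gr\"onwall's inequality, the
Weierstrass approximation theorem on an interval, and dominated convergence.

\subsection{Approximation of Functions by Composition}

Conditions 2 and 3 serve only to show that $\AFbar$ contains the \emph{shears}
$x_i\leftarrow x_i+u(x_j)$ and the \emph{overwrites} $x_i\leftarrow u(x_j)$, for
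$i\ne j$ and Lipschitz $u:\R\to\R$.

In the plane, three of these maps suffice. Cover $K$ by a fine grid and give each
cell a target point, so that the targets have distinct second coordinates. A shear
slides the rows of the grid horizontally until their projections to the first axis
are disjoint. Now $x_1$ alone identifies the cell, so we can overwrite $x_2$ by the
second coordinate of its target. After that, $x_2$ alone identifies the cell, so we
can overwrite $x_1$ by the first coordinate of its target. In dimension $n$ the
same plan takes $2n-1$ maps, however fine the grid.

\subsection{Approximation Theory of Deep Neural Networks}

Two ingredients come from the theory of feedforward networks. The passage from one
non-polynomial function to all functions of one variable in Lemma~\ref{lem:span} is
the argument of Leshno, Lin, Pinkus and Schocken~\cite{LLPS}; see
also~\cite{Pinkus}.

The plan of encoding a grid cell by a number, looking up a code for its target, and
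decoding is the coding scheme of Park, Yun, Lee and Shin~\cite{PYLS}. Labelling
cells by sums of univariate functions goes back to Kolmogorov~\cite{Kol}. Versions
of the scheme that need no spare coordinate appear in~\cite{KMP,RCG,SKHP}. Of
these, \cite{RCG} also treats invertible networks, and the encoder of~\cite{SKHP},
like ours, sends cells to disjoint intervals. The layers in these works contain
general weight matrices. What we add is the observation that the scheme can be
carried out by shears and overwrites alone, and that both come from explicitly
solvable flows which are available under the hypotheses of
Theorem~\ref{thm:main}.

\subsection{Control Theory and Dynamical Systems}

The earlier proofs of Theorem~\ref{thm:main} and its variants that we know of
follow two routes.

The first contracts most of each grid cell towards a point, and then steers these
points to their targets. In~\cite{LLS} the contraction rests on a one-dimensional
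theorem proved by induction on points (Lemma~4.3 and Proposition~4.4). The steering
takes one induction to separate coordinates and another to move the points
(Lemmas~4.13 and~4.14). An error estimate then balances the contraction against the
modulus of continuity of the steering map, and a separate argument lifts $F$ through
$g$ (Proposition~3.8). Contraction and steering also underlie
\cite{RZ,LLS2,CLLS,ACZL}. Here the three lines of~\eqref{eq:program} and dominated
convergence take the place of all these steps.

The second route is that of Duan and Cai~\cite{DC}, developed further
in~\cite{CD,CT}. It first approximates all orientation-preserving diffeomorphisms
uniformly, by splitting constructions or Lie brackets, and then invokes the theorem
of Brenier and Gangbo~\cite{BG} that such maps are dense in $L^p$. This yields a
uniform approximation result that we do not prove. As a proof of
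Theorem~\ref{thm:main}, however, it leaves the passage from invertible maps to
arbitrary maps to~\cite{BG}.

We share with~\cite{LLS} and~\cite{DC} the restriction of a field to coordinate
lines, and the classical principle that rapid switching imitates a sum of vector
fields (see~\cite{Warga}, \cite[Proposition~3.11]{LLS} and~\cite[Lemma~3.3]{CT}).
The latter is Lemma~\ref{lem:switch}, which we prove in full.

\section{Preliminaries}\label{sec:prelim}

This section contains the two lemmas on which the proof rests.

\subsection{Properties of Flow Maps and Attainable Sets}

If $f$ is $L$-Lipschitz and $t\ge0$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:ode}
    \lip(\varphi^f_t)\le e^{Lt},\qquad
    |\varphi^f_t(x)-x-tf(x)|\le Lt^2e^{Lt}|f(x)|.
\end{equation}
Also, $\AFbar$ is closed under composition. Indeed, $\AF$ is, and if continuous
maps $\varphi_k\to\varphi$ and $\psi_k\to\psi$ converge uniformly on compact sets,
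then so does $\psi_k\circ\varphi_k\to\psi\circ\varphi$.

\begin{lemma}\label{lem:switch}
Assume condition 3. If $f\in\Vcal$ is Lipschitz and $T>0$, then
$\varphi^f_T\in\AFbar$.
\end{lemma}

\begin{proof}
Let $L=\lip(f)$. Fix a compact set $K$ and $\eta>0$ with $2\eta Te^{LT}\le1$. Let
$B$ be a closed ball containing all points within distance $1$ of
$\{\varphi^f_t(x)\mid x\in K,\ 0\le t\le T\}$. Since $\Fcal=-\Fcal$, there is
$\tilde f=c_1f_1+\dots+c_rf_r$, with $f_s\in\Fcal$ and $c_s>0$, such that
$\|f-\tilde f\|_{C(B)}\le\eta$. Put
\[
    S_\tau=\varphi^{f_r}_{c_r\tau}\circ\dots\circ\varphi^{f_1}_{c_1\tau}\in\AF.
\]
By~\eqref{eq:ode} and the Lipschitz continuity of the $f_s$, we have
$S_\tau(x)=x+\tau\tilde f(x)+O(\tau^2)$ and
$\varphi^f_\tau(x)=x+\tau f(x)+O(\tau^2)$ uniformly on $B$. Hence
$\|S_\tau-\varphi^f_\tau\|_{C(B)}\le2\eta\tau$ for $\tau=T/M$ with $M$ a large
integer.

For $x\in K$ we claim that the iterates of $S_\tau$ satisfy
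\[
    d_k:=|S_\tau^k(x)-\varphi^f_{k\tau}(x)|\le2\eta k\tau\,e^{Lk\tau},
    \qquad k=0,\dots,M.
\]
This is clear for $k=0$. If it holds for some $k<M$, then $d_k\le1$, so
$S_\tau^k(x)\in B$. Therefore $d_{k+1}\le2\eta\tau+e^{L\tau}d_k$, which gives the
claim for $k+1$. Thus $\|S_\tau^M-\varphi^f_T\|_{C(K)}\le2\eta Te^{LT}$, and $\eta$
can be taken arbitrarily small.
\end{proof}

\subsection{From Well Functions to Functions of One Coordinate}

\begin{lemma}\label{lem:span}
Assume conditions 2 and 3. For all indices $i,j$, equal or not, and every
continuous $u:\R\to\R$, the field $x\mapsto u(x_j)e_i$ belongs to $\Vcal$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$. The functions $u$ with this property form a closed linear subspace
$\Ucal$ of $C(\R)$. By the Weierstrass theorem, it suffices to show that $\Ucal$
contains every monomial.

Let $h\in\Vcal$ be a well function, pick $c\in\Omega_i$, and set
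$w(t)=h_i(c+te_j)$. Then $w$ vanishes near $0$ and is nonzero for large $t$. The
operations $f\mapsto Df(A\,\cdot+b)$ are linear and continuous and preserve $\Fcal$,
so they preserve $\Vcal$. Apply the one with $D=e_ie_i^\top$,
$A=\alpha e_je_j^\top$ and $b=c+\beta e_j$ to $h$. This gives
\[
    w(\alpha\,\cdot+\beta)\in\Ucal\qquad\text{for }0\le\alpha\le1,\ \beta\in\R.
\]
The same holds for $v=w*\rho$, where $\rho$ is a smooth compactly supported
mollifier, because the Riemann sums for
$\int w(\alpha t+\beta-s)\rho(s)\,ds$ converge locally uniformly in $t$. Take $\rho$
so narrow that $v$ still vanishes near $0$ but not everywhere. Then $v$ is smooth
and is not a polynomial, so for each $d\ge0$ there is $\beta$ with
$v^{(d)}(\beta)\neq0$. As $\alpha\downarrow0$, the difference quotients
\[
    \alpha^{-d}\sum_{r=0}^d(-1)^{d-r}\binom dr\,v(r\alpha t+\beta)
\]
converge to $v^{(d)}(\beta)\,t^d$ locally uniformly in $t$. They lie in $\Ucal$ once
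$d\alpha\le1$, so $t^d\in\Ucal$.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

We first obtain the two operations and then compose them.

\subsection{Shears and Overwrites}

\begin{proposition}\label{prop:ops}
Assume conditions 2 and 3. If $i\ne j$ and $u:\R\to\R$ is Lipschitz, then the maps
$x_i\leftarrow x_i+u(x_j)$ and $x_i\leftarrow u(x_j)$ belong to $\AFbar$.
\end{proposition}

\begin{proof}
The fields $u(x_j)e_i$ and $(u(x_j)-x_i)e_i$ are Lipschitz, and they lie in $\Vcal$
by Lemma~\ref{lem:span}. Neither moves $x_j$, so their time-$t$ flow maps are
\[
    x_i\leftarrow x_i+t\,u(x_j)
    \qquad\text{and}\qquad
    x_i\leftarrow e^{-t}x_i+(1-e^{-t})\,u(x_j).
\]
These belong to $\AFbar$ by Lemma~\ref{lem:switch}. Take $t=1$ in the first, and let
$t\to\infty$ in the second.
\end{proof}

\subsection{The Construction and the Proof of Theorem~\ref{thm:main}}

\begin{proof}
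Fix $p$, $K$ and $\varepsilon$. Take $g$ from condition 1, and $\eta>0$ with
$\eta|K|^{1/p}<\varepsilon$.

\medskip\noindent\textbf{Labels and targets.}
Choose $\delta>0$ so that $|F(x)-F(x')|\le\eta/2$ whenever $x,x'\in K$ lie in a
common cube of side $\delta$. Let $q(t)=\lfloor t/\delta\rfloor$, and choose an
integer $N$ with $|q(x_j)|<N/2$ for all $x\in K$ and all $j$. The label
\[
    \ell(x)=\sum_{j=1}^nN^{j-1}q(x_j)
\]
takes finitely many values on $K$. It determines $q(x_1),\dots,q(x_n)$ by successive
reduction modulo $N$, so points of $K$ with the same label lie in a common cube of
side $\delta$.

For each $\nu\in\ell(K)$, pick $x^\nu\in K$ with label $\nu$, and $y^\nu\in\R^n$
with $g(y^\nu)=F(x^\nu)$. Since $g$ is continuous, we may move the $y^\nu$ slightly
so that their second coordinates $y^\nu_2$ are pairwise distinct, while
$|g(y^\nu)-F(x^\nu)|\le\eta/2$. Then
\begin{equation}\label{eq:target}
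    |F(x)-g(y^{\ell(x)})|\le\eta\qquad\text{for all }x\in K.
\end{equation}
Piecewise linear interpolation gives bounded Lipschitz functions $P,Q_i:\R\to\R$
with
\[
    P(\nu)=y^\nu_2,\qquad Q_i(y^\nu_2)=y^\nu_i
    \qquad(\nu\in\ell(K),\ i\ne2).
\]

\medskip\noindent\textbf{The composition.}
For $k\ge1$ let $q_k(t)=k\int_t^{t+1/k}q(s)\,ds$. Each $q_k$ is Lipschitz. Since $q$
is constant on some interval $[t,t')$ starting at any given $t$, we have
$q_k(t)=q(t)$ for all large $k$, depending on $t$. Let $\psi_k:\R^n\to\R^n$ perform
the following assignments in order:
\begin{subequations}\label{eq:program}
\begin{align}
    x_1&\leftarrow x_1+\delta N^{j-1}q_k(x_j) &&\text{for }j=2,\dots,n,
    \label{eq:encode}\\
    x_2&\leftarrow P(q_k(x_1)),\label{eq:lookup}\\
    x_i&\leftarrow Q_i(x_2) &&\text{for all }i\ne2.\label{eq:decode}
\end{align}
\end{subequations}
By Proposition~\ref{prop:ops}, $\psi_k\in\AFbar$. Every coordinate of $\psi_k(x)$ is
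a value of $P$ or of some $Q_i$, so $\psi_k(x)$ is bounded uniformly in $k$ and $x$.

Fix $x\in K$. For all large $k$, the first coordinate after~\eqref{eq:encode} is
\[
    \xi=x_1+\delta\sum_{j=2}^nN^{j-1}q(x_j).
\]
This number does not depend on $k$, and $q(\xi)=\ell(x)$ because the sum is an
integer. Hence, for all large $k$, step~\eqref{eq:lookup} sets the second coordinate
to $P(\ell(x))=y^{\ell(x)}_2$, and step~\eqref{eq:decode} then gives
$\psi_k(x)=y^{\ell(x)}$.

\medskip\noindent\textbf{Passing to the limit.}
Choose $\varphi_k\in\AF$ with $\|\varphi_k-\psi_k\|_{C(K)}\le1/k$. The functions
$g\circ\varphi_k\in\Hode$ are uniformly bounded on $K$ and converge to
$g(y^{\ell(x)})$ at every $x\in K$. By dominated convergence and~\eqref{eq:target},
\[
    \lim_{k\to\infty}\|F-g\circ\varphi_k\|_{L^p(K)}\le\eta|K|^{1/p}<\varepsilon.
\]
Thus $\widehat F=g\circ\varphi_k$ has the required property for large $k$.
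\end{proof}

\begin{remark}
The same proof works for a merely continuous $g$, and for any finite Borel measure
on $K$ in place of Lebesgue measure. Moreover, the well function is used only to
make $v$ non-polynomial in Lemma~\ref{lem:span}. For this it is enough that $w$ be
Lipschitz and not affine, since a narrow mollification keeps both properties and a
Lipschitz polynomial is affine. So the $L^p$ conclusion also follows for the fully
coordinate nonlinear fields of Duan and Cai~\cite[Definition~3]{DC}.
\end{remark}

\begin{remark}
The assumption $n\ge2$ is needed only to have two distinct indices in
Proposition~\ref{prop:ops}. For $n=1$, Lemmas~\ref{lem:switch} and~\ref{lem:span}
show that $\AFbar$ contains the translations and the flow maps of
$\pm\max(x-c,0)$. The latter fix $(-\infty,c]$ and dilate $[c,\infty)$ about $c$ by
any positive factor. By translating and then setting the slopes from left to right,
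we obtain any strictly increasing continuous piecewise linear function on a compact
interval. So under conditions 2 and 3, $\AFbar$ contains every continuous increasing
function, as was shown in~\cite[Proposition~4.4]{LLS} under a weaker invariance
assumption.
\end{remark}

\end{document}
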